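# HOW SMOOTH MUST THE LINK BE? MINIMAX LIMITS FOR CANONICAL CORRELATION DIRECTIONS WITH NORMAL PREDICTORS

Claude

*Autonomous unpublished manuscript*

Zhou and He [*Ann. Statist.* **36** (2008) 1649–1668] estimate the individual canonical directions of a $K$-index regression model, assuming that the inverse regression curve has a bounded derivative. We determine how far this assumption can be replaced by smoothness of the link function. We take the predictors and the error to be normal, the dimensions fixed, the response density bounded away from zero and infinity on an interval, and the canonical correlations separated. The link, as a function of the indices and the error, lies in a sufficiently large Hölder ball of order $r\ge1$. For $K\ge2$, a canonical direction has a uniformly consistent estimate if and only if $r\ge K+1$. For $r>K+1$, its minimax error is $n^{-\min\{1/2,\,1-(K+1)/r\}+o(1)}$. Root-$n$ estimation is possible when $r>2K+2$ and impossible, even pointwise, when $r<2K+2$. The same results hold for the squared canonical correlations when $K\ge1$. The lower bounds apply even if the relevant variables are known. The optimal exponent is attained by the canonical correlation method with two observations per slice.

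**1. Introduction.** Dimension reduction in regression often starts from the model of Li [9],

$$y=f(u,\epsilon),\tag{1}$$

where $u$ consists of $K$ linear combinations of a predictor $x\in\mathbb R^p$, the error $\epsilon$ is independent of $x$, and the link $f$ is unknown. Sliced inverse regression (SIR) and the canonical correlation (CANCOR) method of [5] both work with the inverse regression curve $E(x|y)$.

Zhou and He [16] build on CANCOR a constrained method, $C^3$, which selects variables separately for each canonical direction. Their targets are therefore the individual directions, which carry more information than their span. Their tuning rule also uses the value of each canonical correlation. Their consistency and root-$n$ theorems assume that the density of $y$ is bounded above and below on an interval (condition $A_1$) and that the inverse regression curve has a bounded derivative (condition $A_4$). The latter is hard to read off from (1), because the curve averages $x$ over level sets of $f$. One would like to improve these theorems by keeping $A_1$ and assuming only that $f$ has a few bounded derivatives.

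In this paper, we show that the number of derivatives must grow with $K$, whatever method is used. We work with normal predictors and errors, a uniform version of $A_1$, and separated canonical correlations. For $K\ge 2$, uniform consistency for a direction begins at exactly $K+1$ derivatives, and the threshold for the root-$n$ rate is $2K+2$. We also find the minimax exponent between these two values.

Earlier theory mostly places its assumptions on the inverse side of the model. Root-$n$ results for SIR are obtained in [6] and [17] under smoothness or variation conditions on $E(x|y)$. Upper bounds for estimating $\mathrm{Cov}[E(x|y)]$ are given in [12] when the joint densities are Hölder in $y$. The minimax results of [7], [10] and [13] concern the central subspace. They assume that the curve is well approximated by slicing, as in the sliced stability condition of [11]. An example in which the number of slices must grow exponentially with $K$ is mentioned in [7], Remark 2. Closest to our regularity theorem are [4] and [8], which prove fractional smoothness of images of Gaussian measures under polynomials and under Sobolev maps with a nondegeneracy condition. We assume no nondegeneracy of $\nabla f$ and use the bound on the density of $y$ in its place. We know of no earlier minimax result for the canonical directions in terms of the smoothness of the link.

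Section 2 defines the problem. The lower bounds are stated in Section 3 and the upper bounds in Section 4. Section 5 discusses their scope. The proofs are in the Appendix.

## 2. Canonical directions under a smooth link.

2.1. *The parameters.* Let $x$ have mean $\mu$ and covariance $\Sigma>0$, and put

$$z=\Sigma^{-1/2}(x-\mu),\qquad M=\mathrm{Cov}[E(z|y)].$$

The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $M$ are the squares of the canonical correlations $\gamma_i$. The $i$th canonical direction $\beta_i$ is $\Sigma^{-1/2}$ times the $i$th unit eigenvector of $M$. We measure the error of a direction $b\neq0$ by

$$\rho(b,\beta_i)=\{1-\mathrm{Corr}^2(x^Tb,x^T\beta_i)\}^{1/2},$$

which ignores sign and scale. The error of an estimate $\hat\lambda_i$ is $|\hat\lambda_i-\lambda_i|$.

2.2. *The class of models.* Fix $p\ge K\ge1$ and a real number $r\ge1$, and write

$$d=K+1,\qquad \sigma=1-d/r.$$

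For $f:\mathbb R^d\to\mathbb R$, let $\|f\|_r$ be the usual Hölder norm. It is the sum of the supremum norms of all partial derivatives of order at most $\lceil r\rceil-1$, plus the Hölder seminorms of exponent $r-\lceil r\rceil+1$ of those of the highest order. For integer $r$, the derivatives of order $r-1$ are thus Lipschitz.

Let $\mathcal P(r,L)$ be the set of laws of $(x,y)$ that satisfy the following conditions.

$B_1$: $x\sim N_p(\mu,\Sigma)$ with $\Sigma>0$, and (1) holds with $u=\Gamma^T(x-\mu)$, $\Gamma^T\Sigma\Gamma=I_K$, and $\epsilon\sim N(0,1)$ independent of $x$.

$B_2$: $y$ takes values in $[0,1]$ and has a density $g$ with $1/L\le g\le L$ there.

$B_3$: $\lambda_i-\lambda_{i+1}\ge1/L$ for $i=1,\ldots,K$, where $\lambda_{K+1}=0$.

$B_4$: $\|f\|_r\le L$.

Conditions $B_1$–$B_3$ imply all the distributional assumptions in Theorem 1 of [16] except $A_4$. Condition $B_4$ is the proposed substitute for $A_4$.

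Throughout, a *target* is one of $\lambda_1,\ldots,\lambda_K$ or, if $K\ge2$, one of $\beta_1,\ldots,\beta_K$. For a given target, $R_n$ is the minimax expected error over $\mathcal P(r,L)$, based on $n$ independent observations $(X_j,Y_j)$. The letters $c$ and $C$ denote positive constants that depend at most on $p,K,r,L$.

## 3. Lower bounds.

3.1. *Fewer than $K+1$ derivatives.* Our first result is an example in which each canonical direction consists of one variable and the response is exactly uniform. We write $e_j$ for the $j$th coordinate vector.

THEOREM 1. *Let $1\le r<K+1$ and $L\ge L_0(K,r)$. For every $n$ and every $\kappa>0$, there are a law $P_*$ and finite families $\mathcal F_{\mathbf j}\subset\mathcal P(r,L)$, one for each ordering $\mathbf j=(j_1,\ldots,j_K)$ of $1,\ldots,K$, with the following properties.*

(i) *Under all these laws, $x\sim N(0,I_p)$, $y$ is uniform on $[0,1]$, and the link is infinitely differentiable and strictly increasing in $\epsilon$.*

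(ii) *Every law in $\mathcal F_{\mathbf j}$ has $\beta_i=\pm e_{j_i}$ for $i\le K$. The law $P_*$ satisfies $B_1$, $B_2$ and $B_4$, and all its canonical correlations are zero.*

(iii) *The average of $P^n$ over $P\in\mathcal F_{\mathbf j}$ is within $\kappa$ of $P_*^n$ in total variation.*

Hence any rule for naming the variable in $\beta_1$ is correct with probability at most $1/K+\kappa$ under some law in the class. A test of $\gamma_1=0$ is the first step in choosing the dimension in [5] and [16]. If such a test has level $\alpha$ at $P_*$, then its power is at most $\alpha+\kappa$ at some law with $\gamma_K^2\ge1/L$.

Each law in Theorem 1 satisfies $A_4$, with a derivative bound that depends on $n$ and $\kappa$. The theorem shows that a fixed bound on $\|f\|_r$ cannot serve in place of that bound.

3.2. *Rates of convergence.* The next theorem covers all $r\ge1$. Its second part concerns a single law that does not change with $n$, which is the setting of the theorems in [16].

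THEOREM 2. *Let $r\ge1$ and $L\ge L_0(K,r)$, and fix a target.*

(i) *If $r<K+1$, then $R_n\ge c$ for every $n$. If $r\ge K+1$, then for all large $n$,*

$$R_n\ge c\max\big\{n^{-1/2},\ n^{-\sigma}e^{-C\sqrt{\log n}}\big\}.$$

(ii) *If $r\ge K+1$, let $a_n=n^{-\sigma}e^{-C\sqrt{\log n}}$ with $C$ sufficiently large. If $r<K+1$, let $a_n$ be any sequence tending to zero. For every sequence of estimates, there is a law $P\in\mathcal P(r,L)$ such that*

$$\limsup_{n\to\infty}P(\text{the error at sample size }n\text{ is at least }a_n)\ge1/4.$$

*Both parts remain true if it is known that $x\sim N(0,I_p)$ and $u=(x_1,\ldots,x_K)^T$.*

When $r<2K+2$, we have $\sigma<1/2$, so no sequence of estimates is root-$n$ consistent at every law in the class. For $K\ge2$ and such $r$, the root-$n$ conclusion of [16], Theorem 2, therefore cannot hold with $B_4$ in place of $A_4$. No choice of knots, constraint or filtering rule changes this.

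The idea of the construction is as follows. The link can be altered by an amount $h^r$ on a cube of side $h$ without leaving the Hölder ball. As in Whitney's example [14], we send $h^{-d}$ such cubes to disjoint response intervals of length $h^r$. We place the cubes where the normal density makes their probabilities comparable to $h^r$, so that $B_2$ can be maintained. When $h^r$ is somewhat smaller than $1/n$, the sample reveals little about the individual intervals. Together they have probability about $h^{r-d}\approx n^{-\sigma}$.

## 4. Attaining the bounds.

4.1. *Regularity of the inverse regression curve.* Let $m(y)=E(u|y)$, and set $m$ and $g$ to zero outside $[0,1]$. Under $B_1$, we have $E(z|y)=\Sigma^{1/2}\Gamma m(y)$, and $\Sigma^{1/2}\Gamma$ has orthonormal columns. Define

$$W(\tau)=\int|m(y+\tau)-m(y)|^2\,g(y)\,g(y+\tau)\,dy,\qquad 0<\tau\le1 .$$

THEOREM 3. *Assume $B_1$, $B_2$ and $B_4$. If $r>K+1$, then*

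$$W(\tau)\le C\tau^\sigma\{\log(e/\tau)\}^{K/2+2}.$$

*If $r=K+1$, then $W\le C$, and $W(\tau)\to0$ as $\tau\to0$, uniformly over these laws.*

The exponent $\sigma$ is the one that appears in Yomdin's quantitative Sard theorem [15]. Our proof uses instead a monotonicity lemma from the stationary set method of [2]. The borderline case uses the version of Sard's theorem due to Bates [3].

Theorem 3 also controls slicing. Suppose that $[0,1]$ is cut into intervals with probabilities between $1/(2H)$ and $2/H$, where $H\ge2L$. Each interval has length at most $2L/H$. Writing a variance as half the mean squared difference of two independent copies, we see that the average within-slice variance of $m(y)$ is at most $2H\int_0^{2L/H}W(\tau)\,d\tau$. For $r>K+1$, this and $B_3$ give the sliced stability inequality of [11] with any exponent below $\sigma$, for large $H$ and uniformly over $\mathcal P(r,L)$.

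4.2. *CANCOR with two observations per slice.* Take $n$ even, dropping one observation if necessary. Apply CANCOR with splines of order one and a knot after every second order statistic of the responses. This is the slicing scheme of Hsing and Carroll [6]. Let $\hat\beta_i$ and $\hat\gamma_i$ be the sample canonical directions and correlations, and put $\hat\lambda_i=2\hat\gamma_i^2-1$.

THEOREM 4. *If $r>K+1$, then for $i\le K$ and all large $n$,*

$$\sup_{\mathcal P(r,L)}E\{\rho(\hat\beta_i,\beta_i)+|\hat\lambda_i-\lambda_i|\}\le C\{n^{-1/2}+n^{-\sigma}(\log n)^{K/2+2}\}.$$

*If $r=K+1$, the left-hand side tends to zero.*

These estimates do not use $r$ or $L$. Table 1 combines Theorems 2 and 4.

TABLE 1
*Minimax error over $\mathcal P(r,L)$, $L\ge L_0$, for $\lambda_i$ $(K\ge1)$ and $\beta_i$ $(K\ge2)$*

| Smoothness of the link | $R_n$ |
|---|---|
| $1\le r<K+1$ | bounded away from zero |
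| $r=K+1$ | tends to zero more slowly than any negative power of $n$ |
| $K+1<r\le2K+2$ | $n^{-1+(K+1)/r+o(1)}$ |
| $r>2K+2$ | of exact order $n^{-1/2}$ |

**5. Conclusion.** Inverse regression methods smooth only along the response, and under $A_4$ their rates do not depend on $K$. If smoothness is assumed for the link instead, as in $\mathcal P(r,L)$, the number of indices enters the minimax exponent. Variable selection cannot remove this effect, since the relevant variables are known in our examples.

The results have several limits. For $K+1<r\le2K+2$, the upper and lower bounds differ by a factor of at most $\exp(C\sqrt{\log n})$, and we do not decide whether the exact root-$n$ rate holds at $r=2K+2$. The lower bounds concern individual directions and correlations, and make no claim about the central subspace. They use links that are not additive in $\epsilon$ and, for $r\ge K+1$, the tail of the error distribution. Finally, Theorem 4 uses more knots than [16] allows, and we have not shown that $C^3$ itself attains these rates.

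## APPENDIX

We write $\Phi$ for the standard normal distribution function, applied to vectors coordinatewise, and $\varphi$ for the standard normal density in any dimension. Through the proof of Theorem 2, all constants, including those implicit in $\asymp$, depend only on $K$ and $r$. Hence $L_0$ can be chosen last.

A.1. *Patterns.* Let $x\sim N(0,I_p)$, $u=(x_1,\ldots,x_K)^T$, $v=\Phi(u)$ and $t=\Phi(\epsilon)$. A *pattern* is a positive $C^\infty$ function $D$ on $[0,1]^K\times(0,1)$ with $\int_0^1D(v,y)\,dy=1$ for every $v$. Define $F_D(v,t)$ by $\int_0^{F_D(v,t)}D(v,y)\,dy=t$, and use the link

$$f(u,\epsilon)=F_D(\Phi(u),\Phi(\epsilon)).$$

This link is $C^\infty$ and strictly increasing in $\epsilon$, and $(v,y)$ has joint density $D$. The matrix $M$ vanishes outside its leading $K\times K$ block, with which we identify it. With $q=gm$,

$$g(y)=\int D\,dv,\qquad q(y)=\int\Phi^{-1}(v)D\,dv,\qquad M=\int_0^1\frac{qq^T}{g}\,dy.\tag{2}$$

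Consider a box $V\times I$, where $V=v_0+h[0,1]^K$ and $I=[y_0,y_0+\delta]$. Call it *flat* if $D$ equals a constant $b$ on it and $t_0=\int_0^{y_0}D(v,y)\,dy$ is the same for all $v\in V$.

Let $D^*$ be a pattern that equals 1 near the boundary of the unit cube. Then $G^*(v,t)=F_{D^*}(v,t)-t$ has compact support in $(0,1)^d$, and we extend it by zero. To *insert* $D^*$ into a flat box is to multiply $D$ there by $D^*((v-v_0)/h,(y-y_0)/\delta)$. The result is a pattern. Inverting the conditional distribution function shows that the insertion adds to $F_D$ the function

$$\delta\,G^*\Big(\frac{v-v_0}{h},\frac{t-t_0}{b\delta}\Big).\tag{3}$$

The support of (3) lies in the preimage of the interior of the box under $(v,t)\mapsto(v,F_D(v,t))$. Flat boxes whose interiors do not meet this box remain flat. If $\int D^*dv\equiv1$, the insertion does not change $g$.

A.2. *Blocks.* The following is a Whitney-type construction that preserves the law of $y$. The use of thin transition layers that preserve a measure exactly is in the spirit of [1].

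Let $0<\eta\le1/4$. Choose a smooth $\chi$ with compact support in $(0,1)$ such that $0\le\chi\le1$, $\chi=1$ on $[\eta,1-\eta]$, and $|\chi^{(k)}|\le C_k\eta^{-k}$. Divide $[0,1]^K$ into $2^K$ equal cubes, and let $\chi_a(v)$ be the $K$-fold product of $\chi$ rescaled to the $a$th cube. Divide $[0,1]$ into $2^d$ equal intervals, and let $\tilde\chi_l(y)$ be $\chi$ rescaled to the $l$th interval. The rescaled copies of $[\eta,1-\eta]^K$ and $[\eta,1-\eta]$ are called *cores*. Put

$$D_\eta(v,y)=1+(1-\eta)\sum_{a=1}^{2^K}\sum_{l=1}^{2^d}\big(2^K\,1\{l\equiv a\bmod 2^K\}-1\big)\chi_a(v)\tilde\chi_l(y).$$

The coefficients sum to zero over $a$ and over $l$, so both marginals of $D_\eta$ are uniform. Also, $D_\eta\ge\eta$, and $D_\eta=1$ near the boundary. By implicit differentiation, the derivatives of $F_{D_\eta}$ of order at most $\lceil r\rceil$ are bounded by $C\eta^{-C}$.

For $l\equiv a$, the product of the cores of cube $a$ and interval $l$ is a *child*. There are $2^d$ children, two over each cube, and their response intervals are disjoint. On a child, $D_\eta=2^K-\eta(2^K-1)$. Moreover, $D_\eta(v,\cdot)$ does not vary as $v$ ranges over a core. So when $D_\eta$ is inserted into a flat box, the rescaled children are flat.

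Let $0<w\le1/4$. A *root* is a flat box $V\times I$ with $b=1$, $t_0=y_0$ and $g=1$ on $I$, where $V$ has side $h_0=\Phi(2)-\Phi(1)$ and $I\subset[w,2w]$ has length at least $w/K$. The root has level 0. For $j=1,\ldots,J$, insert $D_{\eta_j}$ with $\eta_j=(j+1)^{-2}$ into every box of level $j-1$. Their children are the boxes of level $j$. Since $\sum\eta_j<\infty$, the side, response length and density value at level $j$ satisfy

$$h_j\asymp2^{-j},\qquad\delta_j\asymp w2^{-jd},\qquad b_j\asymp2^{jK}.\tag{4}$$

We also have $\delta_j\le w2^{-jd}$ and $b_jh_j^K\le1$.

There are $N=2^{Jd}$ boxes of level $J$. Their response intervals $I_1,\ldots,I_N$, called the *final intervals*, are disjoint and have length $\delta=\delta_J$. Thus $N\delta\asymp w$.

Fix a nonzero $\zeta\in C_c^\infty(0,1)$ with $|\zeta|\le1/2$ and $\int\zeta=0$. Let $\omega(v)$ be the $K$-fold product of a fixed nonzero function in $C_c^\infty(0,1)$ that takes values in $[0,1]$ and is symmetric about $1/2$. As stage $J+1$, insert

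$$1+\theta_k\,\omega(v)\zeta(y),\qquad\theta_k\in[-1,1],$$

into the $k$th box of level $J$. We call the whole construction a *block* with parameters $\theta_1,\ldots,\theta_N$.

Let $\zeta_k$ be $\zeta$ rescaled to $I_k$. Let $\bar u_k$ be the mean of $\Phi^{-1}(v)$ weighted by the $k$th rescaled copy of $\omega$, and let $q_0$ be the function $q$ when all parameters are zero. By (2), on $I_k$,

$$g=1+\alpha\theta_k\zeta_k,\qquad q=q_0+\alpha\theta_k\zeta_k\bar u_k,\qquad\alpha=b_Jh_J^K\int\omega\in[c,1].\tag{5}$$

In particular, $1/2\le g\le3/2$ on $I$, and each $I_k$ has probability $\delta$.

LEMMA 1. *There is $A=A(K,r)$ such that a block adds to the link a function supported in $\{w\le\Phi(\epsilon)\le2w\}$ whose norm $\|\cdot\|_r$ is at most $C$ times*

$$w\{\log(1/w)\}^A\sum_{j=1}^{J+1}j^A2^{j(r-d)}.\tag{6}$$

PROOF. Stage $j$ adds functions of the form (3) with disjoint supports. By (4), their derivatives of order $k\le\lceil r\rceil$ in the variables $(v,t/w)$ are at most $Cwj^C2^{j(k-d)}$.

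On $\{w\le\Phi(\epsilon)\le2w\}$, we have $|\epsilon|\le\sqrt{2\log(1/w)}$ and $\varphi(\epsilon)\le C(1+|\epsilon|)\Phi(\epsilon)$. Hence $|\Phi^{(k)}(\epsilon)|/w\le C\{\log(1/w)\}^{k/2}$ there. By the chain rule, the derivatives of order $k$ of the stage-$j$ increment in $(u,\epsilon)$ are at most

$$Cw\{\log(1/w)\}^Aj^A2^{j(k-d)}.$$

Interpolation between $k=\lceil r\rceil-1$ and $k=\lceil r\rceil$ gives the same bound for $\|\cdot\|_r$, with $r$ in place of $k$. Summing over $j$ proves the lemma. $\square$

Call $(w,J)$ *admissible* if (6) is at most 1. If $r<d$, there is $w_0>0$ such that every pair with $w\le w_0$ is admissible. If $r\ge d$, then

$$w=2^{-J(r-d)}J^{-2A-2}\tag{7}$$

is admissible for large $J$, because (6) is then at most $C/J$.

The next lemma is a version of the standard moment matching method for lower bounds.

LEMMA 2. *Let $I_1,\ldots,I_N$ be disjoint intervals. Suppose that a pattern is affine in $\theta_k$ for $y\in I_k$, does not otherwise depend on $\theta_1,\ldots,\theta_N$, and always gives each $I_k$ probability $\delta$. Consider two product priors whose corresponding marginals have the same moments up to order $\ell-1$. Then the two mixture laws of the sample are within $n(n\delta)^{\ell-1}$ in total variation.*

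PROOF. The likelihood is a product of polynomials, one in each $\theta_k$. The degree of the $k$th is at most the number of responses in $I_k$. The two mixture densities therefore agree unless some $I_k$ contains at least $\ell$ responses. Under either mixture, this event has probability at most $N(n\delta)^\ell\le n(n\delta)^{\ell-1}$. $\square$

PROOF OF THEOREM 1. Start from $D\equiv1$, take $w=w_0$, and divide $[w,2w]$ into $K$ equal intervals $I^1,\ldots,I^K$. Let $V^i$ be the cube of side $h_0$ whose $i$th factor is $[\Phi(1),\Phi(2)]$ and whose other factors are centered at $1/2$. In $V^i\times I^i$, place a block of depth $J$ with parameters $\theta_{ik}$. In $(1-V^i)\times I^i$, place the reflection under $v\mapsto1-v$ of the block with parameters $-\theta_{ik}$. By Lemma 1, $\|f\|_r\le C$ for all $J$.

The reflection changes $u$ to $-u$, so $q_0=0$. The changes that the two blocks make to $g$ cancel, and their changes to $q$ add. Hence $g\equiv1$, while $q=2\alpha\theta_{ik}\zeta_{ik}\bar u_{ik}$ on the final intervals and $q=0$ elsewhere. This proves (i). Let $P_*$ be the law with all parameters zero. It has $M=0$.

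Given an ordering $\mathbf j$, define $\vartheta_1,\ldots,\vartheta_K>0$ by $\vartheta_{j_i}^2=(K+1-i)/K$. Let $\mathcal F_{\mathbf j}$ consist of the laws with $\theta_{ik}=\pm\vartheta_i$, for all choices of signs. For each of them, (2) gives

$$M=4\alpha^2N\delta\Big(\int\zeta^2\Big)\sum_{i=1}^K\vartheta_i^2\,\frac1N\sum_{k=1}^N\bar u_{ik}\bar u_{ik}^T .$$

The cubes of level $J$ form a product grid, and each carries the same number of boxes. So if $k$ is drawn uniformly, the coordinates of $\bar u_{ik}$ are independent. The $i$th lies in $[1,2]$. The others are identically distributed, symmetric about zero, and bounded in absolute value by $\Phi^{-1}(1/2+h_0/2)<1/2$. It follows that

$$\frac1N\sum_k\bar u_{ik}\bar u_{ik}^T=\kappa_1e_ie_i^T+\kappa_2I_K,$$

where $\kappa_1\ge3/4$ and $\kappa_2\ge0$ do not depend on $i$. Thus $M$ is diagonal, with its entries in the order prescribed by $\mathbf j$. Since $\alpha^2N\delta\ge c$, its eigenvalue gaps and $\lambda_K$ are bounded below uniformly in $J$. This proves (ii) and the inclusion $\mathcal F_{\mathbf j}\subset\mathcal P(r,L)$.

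Finally, apply Lemma 2 with $\ell=2$ to the $KN$ final intervals, comparing independent random signs with the point mass at zero. The distance in (iii) is at most $n^2\delta$, which is less than $\kappa$ for large $J$. $\square$

PROOF OF THEOREM 2. *Step 1: a reference law.* Choose $H_1,\ldots,H_K\in C_c^\infty(1/2,1)$ with disjoint supports, zero integrals and $|H_i|\le1/2$. Choose them so that $\Lambda_i=\pi^{-1}\int H_i^2$ is strictly decreasing in $i$ and $0<\Lambda_1\le2\Lambda_K$. Put

$$D^0(v,y)=1+\sum_{i=1}^K(2v_i-1)H_i(y).$$

Since $E[u_i\{2\Phi(u_i)-1\}]=\pi^{-1/2}$, this pattern has $g\equiv1$ and $M=\Lambda=\mathrm{diag}(\Lambda_1,\ldots,\Lambda_K)$.

Let $\Psi(M)$ be the $i$th eigenvalue or the $i$th eigenprojection of $M$, according to the target. Because $\Sigma=I_p$, the error of an estimate is $\|\hat\Psi-\Psi(M)\|$ in operator norm, where a direction estimate is represented by its projection matrix.

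The map $\Psi$ is smooth near $\Lambda$. Its derivative at $\Lambda$ in a symmetric direction $S$ is $S_{ii}$ for the eigenvalue. For the projection, the derivative has $(i,j)$ entry $S_{ij}/(\Lambda_i-\Lambda_j)$ for $j\ne i$, and such a $j\le K$ exists because $K\ge2$. By continuity of the derivative, there is a ball $\mathcal U$ around $\Lambda$ on which $B_3$ holds, $\Psi$ is Lipschitz, and

$$\|\Psi(M')-\Psi(M)\|\ge cs\quad\text{if all entries of }M'-M\text{ lie in }[s,25s].\tag{8}$$

*Step 2: the parametric bound.* For $0<\theta\le1/(2K)$, add $\theta\sum_i(2v_i-1)\sum_jH_j(y)$ to $D^0$. The new pattern is at least $1/4$ and has uniformly bounded derivatives of each order, so $\|f\|_r\le C$. It has $g\equiv1$ and

$$(M-\Lambda)_{ij}=\theta(\Lambda_i+\Lambda_j)+\theta^2\,\mathrm{tr}\,\Lambda .$$

Its chi-square divergence from $D^0$ is at most $C\theta^2$. Take $\theta=cn^{-1/2}$. Le Cam's two-point bound and (8) give $R_n\ge cn^{-1/2}$.

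*Step 3: the effect of a block.* Starting from $D^0$, place admissible blocks in roots $V\times[w,2w]$, where $V=[\Phi(1),\Phi(2)]^K$ and $w\le w_0$. We allow finitely or countably many blocks with disjoint intervals $[w,2w]$. Their increments to the link are supported in disjoint slabs, which form a locally finite family in $\mathbb R^d$. Any two points meet at most two slabs, so Lemma 1 gives $\|f\|_r\le C$.

When the parameters are zero and $y\in[w,2w]$, we have

$$q_0(y)=\int_V\Phi^{-1}(v)(D-1)\,dv,\qquad \int_VD\,dv=\mathrm{vol}(V).$$

Each coordinate of $q_0$ is therefore $\mathrm{vol}(V)$ times a difference of two numbers in $[1,2]$, and is at most $1/2$ in absolute value. By (5), $\|M-\Lambda\|\le Cw_0$. We take $w_0$ small enough that $M\in\mathcal U$. All these laws then belong to $\mathcal P(r,L)$.

Now vary the parameters of one block and hold all others fixed. On $I_k$, put $\xi_k(y)=\bar u_k-q_0(y)\in[1/2,5/2]^K$. By (5), $q=g\bar u_k-\xi_k$. Since $\int_{I_k}g=\delta$, expanding $qq^T/g$ gives

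$$M=M^\circ+\sum_{k=1}^N\int_{I_k}\frac{\xi_k\xi_k^T}{1+\alpha\theta_k\zeta_k}\,dy,\tag{9}$$

where $M^\circ$ does not depend on $\theta_1,\ldots,\theta_N$.

*Step 4: two priors.* Let $\ell\ge2$ be even, and let $B$ be binomial with parameters $\ell$ and $1/2$. Let $\nu_0$ and $\nu_1$ be the laws of $-1+2B/\ell$ given that $B$ is even and odd, respectively. For smooth $\psi$, the mean value theorem for finite differences gives

$$\int\psi\,d(\nu_0-\nu_1)=2^{1-\ell}\sum_{j=0}^\ell(-1)^j\binom\ell j\psi\Big(-1+\frac{2j}\ell\Big)=2\ell^{-\ell}\psi^{(\ell)}(\theta^*)$$

for some $\theta^*\in[-1,1]$. So $\nu_0$ and $\nu_1$ have the same moments up to order $\ell-1$. For $\psi(\theta)=(1+s\theta)^{-1}$ with $|s|\le1/2$, the right-hand side is at least $(|s|/2e)^\ell$, because $\ell!\ge(\ell/e)^\ell$.

For $\iota\in\{0,1\}$, let $\bar M_\iota\in\mathcal U$ be the mean of $M$ when the $\theta_k$ are independent with law $\nu_\iota$. By (9),

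$$\bar M_0-\bar M_1=\sum_k\int_{I_k}\xi_k\xi_k^T\,\varrho\,dy$$

for a scalar function $\varrho$ with $\varrho\ge(\alpha|\zeta_k|/2e)^\ell$ on $I_k$. By Jensen's inequality and $N\delta\asymp w$, the integral of $\varrho$ over the final intervals is at least $wc^\ell$. The entries of $\xi_k\xi_k^T$ lie in $[1/4,25/4]$. Hence (8) gives a constant $c_1\in(0,1)$ such that

$$\|\Psi(\bar M_0)-\Psi(\bar M_1)\|\ge4\Delta,\qquad\Delta=wc_1^\ell .$$

The terms of the sum in (9) are independent and bounded by $C\delta$. Under either prior, therefore, $E\|M-\bar M_\iota\|^2\le CN\delta^2\le Cw^2/N$. By Chebyshev's inequality, the event $\|\Psi(M)-\Psi(\bar M_\iota)\|>\Delta$ has prior probability at most $C/(Nc_1^{2\ell})$.

Draw $\iota$ by a fair coin, and guess it by choosing the point $\Psi(\bar M_0)$ or $\Psi(\bar M_1)$ nearer to $\hat\Psi$. The guess is correct if $\|\hat\Psi-\Psi(M)\|<\Delta$ and $\|\Psi(M)-\Psi(\bar M_\iota)\|\le\Delta$. By Lemma 2, every estimate satisfies

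$$\Pr\{\|\hat\Psi-\Psi(M)\|\ge\Delta\}\ge\frac12-\frac{n(n\delta)^{\ell-1}}2-\frac{C}{Nc_1^{2\ell}},\tag{10}$$

where the probability is over $\iota$, the parameters of this block and the sample.

*Step 5: choice of the block.* If $r<d$, take $\ell=2$ and any $w\le w_0$. For each $n$, the right-hand side of (10) is at least $1/4$ when $J$ is large. Taking $w=w_0$ gives $R_n\ge c$.

If $r\ge d$, let $J$ be the smallest integer with $2^{Jr}\ge ne^{\sqrt{\log n}}$, and define $w$ by (7). Let $\ell$ be the smallest even integer that is at least $1+2\sqrt{\log n}$. Then $w\to0$ and $\delta\le2^{-Jr}$, so $n(n\delta)^{\ell-1}\le1/n$. Also, $N\ge n^{d/r}$, so $Nc_1^{2\ell}\to\infty$. For large $n$, the right-hand side of (10) is at least $1/4$, and

$$\Delta=(2^{-Jr})^\sigma J^{-2A-2}c_1^\ell\ge n^{-\sigma}e^{-C\sqrt{\log n}} .$$

Together with Step 2, this proves (i).

*Step 6: a single law.* Choose sample sizes $n_1<n_2<\cdots$ and a block for each as in Step 5, with widths $w_{s+1}<w_s/2$ and separations $\Delta_s\ge a_{n_s}$. For $r\ge d$, this is possible because $w\to0$. For $r<d$, take $w_s=4^{-s}w_0$, then $n_s$ so large that $a_{n_s}\le c_1^2w_s$, and then the depth of the block large.

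Place all these blocks in $D^0$, and draw their parameters independently from the priors of Step 4, with a separate coin for each block. For a realization $\theta$ of all the parameters, let $p_s(\theta)$ be the probability that the error at sample size $n_s$ is at least $a_{n_s}$. Conditioning on the other blocks and using (10), we get $Ep_s(\theta)\ge1/4$ for every $s$. Since $p_s\le1$, Fatou's lemma gives $E\limsup_sp_s(\theta)\ge1/4$. Some $\theta$ therefore satisfies (ii). $\square$

A.3. *Upper bounds.* We use two known results.

(F1) ([2], Lemma 2.9.) If $U\subset\mathbb R^d\times\mathbb R$ is a bounded semialgebraic set, then $y\mapsto\mathrm{vol}\{\xi:(\xi,y)\in U\}$ changes monotonicity a bounded number of times. The bound depends only on $d$ and on the number and degrees of the polynomials defining $U$.

(F2) ([3].) If $d\ge2$ and $f:\mathbb R^d\to\mathbb R$ has Lipschitz derivatives of order $d-1$, then $f(\{\nabla f=0\})$ has Lebesgue measure zero.

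PROOF OF THEOREM 3. Write $\xi=(u,\epsilon)$, and let $\psi(\xi)$ be either 1 or a coordinate of $u$. Let $G$ be the density of the image under $f$ of the signed measure $\psi\varphi\,d\xi$. Thus $G$ is $g$ or a coordinate of $q=gm$. We first bound

$$\Omega(\tau)=\sum_G\|G(\cdot+\tau)-G\|_{L_1(\mathbb R)},$$

where the sum is over these $K+1$ functions.

*Step 1: the smoothed density when $r>d$.* Let $\varphi_\delta$ be the $N(0,\delta^2)$ density. For $0<\delta\le1$, put $h=\delta^{1/r}$ and $T=2\sqrt{\log(e/\delta)}$, and note that $hT\le C$. We claim that

$$\|\varphi'_{\sqrt2\delta}*G\|_{L_1}\le Ch^{-d}T^{d+1}.\tag{11}$$

The function on the left is $\int\psi(\xi)\varphi(\xi)\varphi'_{\sqrt2\delta}(y-f(\xi))\,d\xi$. Cover $[-T,T]^d$ by at most $C(T/h)^d$ grid cubes of side $h$. By the Cauchy–Schwarz inequality, the complement of their union contributes at most $C\delta^{-1}e^{-T^2/4}\le C$ to the norm. It suffices to show that each cube $Q$ contributes at most $CT$.

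Let $\varphi_Q$ be the value of $\varphi$ at the center of $Q$. Since $hT\le C$, we have $\varphi\asymp\varphi_Q$ on $Q$. Let $f_Q$ be the Taylor polynomial of $f$ at the center, of degree $\lceil r\rceil-1\ge d$, and put $R_Q=(f-f_Q)/\delta$. For $0\le k\le d$, the derivatives of $R_Q$ of order $k$ are at most $Ch^{-k}$ on $Q$. Because $\varphi_{\sqrt2\delta}=\varphi_\delta*\varphi_\delta$, the contribution of $Q$ equals

$$\int_{\mathbb R}\int_Qa_s(\xi)\,\varphi_\delta'(y-\delta s-f_Q(\xi))\,d\xi\,ds,\qquad a_s(\xi)=\psi(\xi)\varphi(\xi)\varphi(s-R_Q(\xi)).\tag{12}$$

For $0\le k\le d$, the derivatives of $a_s$ of order $k$ are at most $CT\varphi_Qe^{-s^2/4}h^{-k}$ on $Q$.

Let $\xi^0$ be the lowest corner of $Q$. The fundamental theorem of calculus, applied in each coordinate, gives

$$a_s(\xi)=\sum_{S\subset\{1,\ldots,d\}}\int_{\prod_{i\in S}[\xi_i^0,\xi_i]}\partial_Sa_s(\xi_S',\xi^0_{S^c})\,d\xi_S',$$

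where $\partial_S=\prod_{i\in S}\partial_i$. On $Q$, this represents $a_s$ as an integral of indicators of boxes $Q'\subset Q$ against a signed measure. The total variation of that measure is at most $CT\varphi_Qe^{-s^2/4}$. By (12), it is enough to prove, for every box $Q'\subset Q$, that

$$\Big\|\int_{Q'}\varphi_\delta'(\cdot-f_Q(\xi))\,d\xi\Big\|_{L_1}\le C/\varphi_Q.\tag{13}$$

For $\eta>0$, let $V_\eta(y)=\mathrm{vol}\{\xi\in Q':|f_Q(\xi)-y|\le\eta\}$. On this set, $|f-y|\le\eta+C\delta$. The bound $g\le L$ therefore gives

$$V_\eta(y)\le C(\eta+\delta)/\varphi_Q.$$

By (F1), the total variation of $V_\eta$ satisfies the same bound with a larger constant. Now

$$\int_{Q'}\varphi_\delta(y-f_Q(\xi))\,d\xi=\int_0^\infty V_\eta(y)\,|\varphi_\delta'(\eta)|\,d\eta,$$

and $\int_0^\infty(\eta+\delta)|\varphi_\delta'(\eta)|\,d\eta\le C$. Taking total variations in $y$ proves (13), and hence (11).

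*Step 2: the modulus when $r>d$.* By (11), for $0<\delta\le1$,

$$\|\varphi_\delta'*G\|_{L_1}\le C\delta^{\sigma-1}\{\log(e/\delta)\}^{(d+1)/2}.$$

Since $\partial_\delta\varphi_\delta=\delta\varphi_\delta''=\delta\,\varphi'_{\delta/\sqrt2}*\varphi'_{\delta/\sqrt2}$, the same bound holds for $\|\partial_\delta(\varphi_\delta*G)\|_{L_1}$. As $\sigma>0$, we may integrate it over $0<\delta<\tau$ to bound $\|G-\varphi_\tau*G\|_{L_1}$. We also have

$$\|G(\cdot+\tau)-G\|_{L_1}\le2\|G-\varphi_\tau*G\|_{L_1}+\tau\|\varphi_\tau'*G\|_{L_1}.$$

Therefore

$$\Omega(\tau)\le C\tau^\sigma\{\log(e/\tau)\}^{(d+1)/2}.\tag{14}$$

*Step 3: the modulus when $r=d$.* We show that $\Omega(\tau)\to0$ uniformly. Otherwise, for some $\psi$ and some $\kappa>0$, there are links $f_j$ and shifts $\tau_j\to0$ with $\|G_j(\cdot+\tau_j)-G_j\|_{L_1}\ge3\kappa$.

By the Arzelà–Ascoli theorem, we may assume that $f_j\to f$ locally uniformly, together with the derivatives of order at most $d-1$, where $\|f\|_d\le L$. The law of $f(\xi)$ is a weak limit of laws with densities at most $L$, so it also has a density at most $L$. By (F2), $\nabla f(\xi)\ne0$ almost surely.

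Choose a smooth $\chi$ with values in $[0,1]$ and compact support in $\{\nabla f\neq0\}$ such that $E\{|\psi|(1-\chi)\}\le\kappa$. For large $j$, the vector fields $Z_j=\chi\psi\varphi\,\nabla f_j/|\nabla f_j|^2$ are uniformly Lipschitz and supported in a fixed compact set. For every smooth bounded function $H$, integration by parts gives

$$\Big|\int H'(f_j)\chi\psi\varphi\,d\xi\Big|=\Big|\int H(f_j)\,\mathrm{div}Z_j\,d\xi\Big|\le C'\|H\|_\infty,$$

with $C'$ independent of $j$. So the image of $\chi\psi\varphi\,d\xi$ under $f_j$ has a density of total variation at most $C'$. It follows that $\|G_j(\cdot+\tau_j)-G_j\|_{L_1}\le2\kappa+C'\tau_j$, which is a contradiction for large $j$.

*Step 4: from $\Omega$ to $W$.* We have the identity

$$g(y+\tau)\{m(y+\tau)-m(y)\}=\{q(y+\tau)-q(y)\}-m(y)\{g(y+\tau)-g(y)\}.$$

For $T\ge1$, it shows that the set where $|m(y)|$ and $|m(y+\tau)|$ are both at most $T$ contributes at most $CT^2\Omega(\tau)$ to $W(\tau)$. The remaining set contributes at most $8L\,E[|m(y)|^21\{|m(y)|>T\}]$. By Jensen's inequality, $Ee^{|m(y)|^2/4}\le Ee^{|u|^2/4}<\infty$. Hence

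$$W(\tau)\le CT^2\Omega(\tau)+Ce^{-T^2/8}.$$

If $r>d$, take $T^2=8\log(e/\tau)$ and use (14), noting that $(d+3)/2=K/2+2$. If $r=d$, let $\tau\to0$ and then $T\to\infty$. The bound $W\le C$ follows from $\Omega\le C$ with $T=1$. $\square$

PROOF OF THEOREM 4. The errors are invariant under nonsingular affine maps of $x$, so we take $\mu=0$ and $\Sigma=I_p$. Let $X_{(j)}$ be the predictor that accompanies the $j$th smallest response $Y_{(j)}$, and put

$$\tilde M=\frac1n\sum_{k=1}^{n/2}\big(X_{(2k-1)}X_{(2k)}^T+X_{(2k)}X_{(2k-1)}^T\big).$$

Let $\bar X$ and $\hat\Sigma$ be the sample mean and covariance, with divisor $n$. With splines of order one, the CANCOR matrix is the covariance of the slice means of the standardized predictors. Expanding these means shows that it equals $(I_p+\hat M)/2$, where

$$\hat M=\hat\Sigma^{-1/2}(\tilde M-\bar X\bar X^T)\hat\Sigma^{-1/2}.$$

Thus $\hat\lambda_i$ and $\hat\Sigma^{1/2}\hat\beta_i$ are the eigenvalues and eigenvectors of $\hat M$.

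Given the responses, the $X_{(j)}$ are independent with means $m_j=\Gamma m(Y_{(j)})$. The expected conditional variance of each entry of $\tilde M$ is at most $CE|x|^4/n$. The conditional mean of $\tilde M$ is

$$\frac1n\sum_{j=1}^nm_jm_j^T-\frac1n\sum_{k=1}^{n/2}(m_{2k}-m_{2k-1})(m_{2k}-m_{2k-1})^T .$$

The first sum does not depend on the ordering. It is an average of independent matrices with mean $M$, and its expected distance from $M$ is at most $Cn^{-1/2}$.

Given two responses at $y$ and $y+\tau$, the probability that they are adjacent in the ordering is at most $(1-\tau/L)^{n-2}$, by $B_2$. So the expected norm of the second term is at most

$$\frac1n\,E\sum_{j=1}^{n-1}|m_{j+1}-m_j|^2\le n\int_0^1W(\tau)e^{-(n-2)\tau/L}\,d\tau=:\varepsilon_n .$$

By Theorem 3, $\varepsilon_n\le Cn^{-\sigma}(\log n)^{K/2+2}$ if $r>d$, and $\varepsilon_n\to0$ uniformly if $r=d$. We have shown that

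$$E\|\tilde M-M\|\le Cn^{-1/2}+\varepsilon_n.$$

The event $\|\hat\Sigma-I_p\|>1/2$ has probability at most $C/n$, and both errors are bounded. Outside this event,

$$\|\hat M-M\|\le C\big(\|\tilde M-M\|+|\bar X|^2+\|\hat\Sigma-I_p\|\big).$$

There, Weyl's inequality, the Davis–Kahan theorem and $B_3$ give

$$|\hat\lambda_i-\lambda_i|+\rho(\hat\beta_i,\beta_i)\le C\big(\|\hat M-M\|+\|\hat\Sigma-I_p\|\big).$$

Since $E|\bar X|^2+E\|\hat\Sigma-I_p\|\le Cn^{-1/2}$, taking expectations completes the proof. $\square$
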